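# When Clustering Is Free: A Sharp Threshold for Aggregating Data across Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that solves $K$ stochastic optimization problems with $N$ observations each can lower its costs by clustering the problems and pooling data within clusters. The existing guarantee for general costs reserves observations for the clustering step and treats the sample size as Poisson. We ask whether learning how to cluster and pool must cost any data. The answer depends on the number $d$ of levels at which observations are read, and it changes abruptly at $d\approx N^2$. Suppose $K$ is polynomial in $N$. If $d\le N^{2-\varepsilon}$, a signed form of cross-validation matches the best of any $M$ rules that use all $N$ observations, up to $O(\sqrt{\log M/K})$, for all bounded costs and all distributions. If $d\ge N^{2+\varepsilon}$, there are two rules against which every procedure has constant regret. We also study the regret that remains against the best of all rules as $K\to\infty$. It is exponentially small in $N$ if and only if $d=O(N)$, and it equals $2^{-N+o(N)}$ when $d=o(N)$. The same upper bound holds, without discretization, for every family of distributions that is totally bounded in total variation.

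## 1. Introduction

Retailers and platforms often face thousands of similar decisions and have only a short history for each. Sample Average Approximation (SAA), applied to one problem at a time, ignores what the other problems reveal. Gupta and Kallus (2022) improve on it by shrinking every problem toward a common anchor distribution. Li, Peng and Rong (2023) first sort the problems into clusters and then give each cluster its own anchor and shrinkage parameter.

In the latter method, $N_1$ observations of each problem determine its cluster, and only the others enter its decision. Li, Peng and Rong show that this exchange pays when the clusters are far apart and can fail to pay when they touch. Their analysis leaves a basic question open. Is the sacrifice a feature of their algorithm, or must every method pay to learn how the data should be aggregated?

There is a real obstacle. The expected cost of a rule that uses $N$ observations involves $N+1$ draws: the data and the future demand. More problems reveal the joint law of $N$ draws ever more precisely, but no problem supplies $N+1$. A Poisson sample size hides the obstacle, because some problems then have one more observation than others.

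We keep $N$ fixed and locate the point at which the obstacle starts to matter. The relevant parameter is the *resolution* $d$, the number of values of an observation that the rules distinguish. It may be the size of a discrete support, or the number of levels to which a continuous demand is rounded.

Below $d\approx N^2$, clustering is essentially free. We score each candidate rule on a few resampled data sets of full size and combine the scores with alternating signs. The best candidate is then applied to the complete data. The bias of the score can be made as small as $\exp(-\Omega(N^2/(N+d)))$. No convexity, separation between clusters or parametric model is needed.

Above $d\approx N^2$, no procedure can reliably tell which of two rules is better, even when their costs differ by a constant. The proof constructs two populations of demand distributions from subspaces over the field with two elements. They are almost identical on $N$ observations and far apart on $N+1$. Enlarging the support by a factor $2^b$ reduces their distance on $N$ observations to about $2^{-b^2/2}$. This is why polynomially many problems do not move the threshold.

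Finally, we let $K\to\infty$ and compare with the best of *all* rules. We call the remaining regret the *floor*. Table 1 summarizes the results.

**Table 1.** Worst-case regret over bounded costs, for fixed $a,\varepsilon>0$ and $d\ge 6$.

| Resolution | Against $M\ge2$ rules, $K\le N^a$ | Floor against all rules |
|---|---|---|
| $d=o(N)$ | $O(\sqrt{\log M/K})$ | $2^{-N+o(N)}$ |
| $d=\Theta(N)$ | $O(\sqrt{\log M/K})$ | $e^{-\Theta(N)}$ |
| $N\ll d\le N^{2-\varepsilon}$ | $O(\sqrt{\log M/K})$ | $e^{-o(N)}$, and at most $e^{-\Omega(N^\varepsilon)}$ |
| $N^{2+\varepsilon}\le d\ll N^4$ | $\Theta(1)$ | $e^{-o(N)}$; not known to vanish |
| $d\ge CN^4$ | $\Theta(1)$ | $\Theta(1)$ |

Section 2 reviews related work and Section 3 gives the model. Section 4 reduces the choice of a rule to the replacement of one observation. Section 5 establishes the threshold, Section 6 studies the floor, and Section 7 concludes. All proofs are in the appendix.

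## 2. Literature Review

**Small-data and large-scale regime.** Gupta and Rusmevichientong (2021) formulate this regime. Gupta and Kallus (2022) tune Shrunken-SAA by leave-one-out validation. Their main model has a support of size $d$, and their guarantees for general costs assume Poisson sample sizes. Cohen, Zhang and Jiao (2022) and Li, Peng and Rong (2023) add clustering. For Gaussian data with known variance and squared loss, no splitting is needed: see Srinath and Venkataramanan (2018) for cluster-based rules and Jiang and Zhang (2009) for general ones. We assume neither a known likelihood nor a particular cost.

**Empirical Bayes with replicates.** Without a known likelihood, the Bayes risk for $N-1$ observations can be attained under squared loss by holding one out (Johns 1957). Averaging over the held-out observation improves on this (Ignatiadis et al. 2023). For binary data, the Bayes rule for $N$ observations depends on one more moment than the data identify (Robbins 1956, Skibinsky and Rukhin 1989). Li and Yang (2026) show that the resulting regret is exponentially small. Section 6 finds the support sizes to which this binary phenomenon extends.

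**Sample amplification and secret sharing.** Axelrod et al. (2020, 2024) show that about $\sqrt d$ observations are necessary and sufficient to fabricate one more convincingly. Their duplicate-and-shuffle construction underlies the first-order case of our algorithm. We add an extrapolation in the spirit of jackknife and bootstrap bias correction (see Jiao and Han 2020), which makes the error exponentially small. Their lower bound concerns a verifier who knows the true distribution, and it does not rule out learning from many problems.

Distributions that agree on $N$ draws and differ on $N+1$ are akin to secret-sharing schemes (Shamir 1979, Bogdanov et al. 2016). Williamson (2021) gives sharp bounds for symmetric distributions on bits. Our construction for $d\asymp N^4$ adapts Shamir's polynomials. The subspace construction that reaches $N^{2+o(1)}$ is, to our knowledge, new. Its alternating weights come from the $q$-binomial theorem. The same cancellation allows random ranks of opposite parity to share their exponential moments (Heath-Brown 1994).

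## 3. Problem Setup

Problem $k\in\{1,\dots,K\}$ has an unknown distribution $\mathbb P_k$ on a measurable space $\Xi$. Its data set $S_k=(\hat\xi_{k,1},\dots,\hat\xi_{k,N})$ consists of $N\ge2$ independent draws, and the data sets are independent. A decision $x\in\mathcal X$ costs $c(x,\xi)\in[0,1]$. The average out-of-sample cost of the decisions $x_1,\dots,x_K$ is
$$Z(x_1,\dots,x_K)=\frac1K\sum_{k=1}^K\mathbb E_{\xi\sim\mathbb P_k}[c(x_k,\xi)].$$

A *rule* $\pi$ maps one data set to a decision. We write $Z(\pi\mid S)=Z(\pi(S_1),\dots,\pi(S_K))$ and $Z(\pi)=\mathbb E\,Z(\pi\mid S)$. Rules have *resolution* $d$ if they see each observation only through its cell in a fixed partition of $\Xi$ into at most $d$ cells. Costs are still charged on the exact value of $\xi$, so this places no restriction on the distributions.

A *menu* $\Pi$ is a set of rules. Fixing a clustering statistic, the cluster boundaries, and an anchor and shrinkage parameter for each cluster defines one rule. A grid of such choices is a menu, and $\log|\Pi|$ grows only linearly with the number of clusters. A menu may contain SAA, direct pooling, rules that split the data at any $N_1$, and rules that use all $N$ observations for both steps.

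A *procedure* $\hat x$ is any map, possibly randomized, from all the data to $K$ decisions. It need not select from the menu. Its regret is
$$\operatorname{Reg}(\hat x)=\mathbb E\,Z(\hat x)-\inf_{\pi\in\Pi}Z(\pi).$$
The minimax regret is
$$R_K(c,\Pi)=\inf_{\hat x}\ \sup_{\mathbb P_1,\dots,\mathbb P_K}\operatorname{Reg}(\hat x).$$
Let $R(K,N,d,M)$ be its supremum over all costs and all menus of at most $M$ rules of resolution $d$.

We write $\|\cdot\|$ for the total absolute mass of a signed measure, so that $\mathrm{TV}(P,Q)=\|P-Q\|/2$.

## 4. Tuning with a Fixed Sample Size

Leave-one-out validation evaluates a rule on $N-1$ observations. The resulting error does not disappear as $K$ grows.

**Example 1.** Let demand be Bernoulli$(p)$, let $c(x,\xi)=|x-\xi|$, and let $N\ge4$ be even. With its anchor at zero, Shrunken-SAA orders one unit when the number of ones exceeds $(N+\alpha)/2$. The choices $\alpha=3/2$ and $\alpha=5/2$ make identical decisions on $N-1$ observations, so their leave-one-out scores always tie. On $N$ observations they disagree when there are $N/2+1$ ones. At $p=\frac12\pm\frac1{2\sqrt N}$ their costs differ by order $1/N$, with opposite signs. Any fixed tie-breaking rule therefore has regret of order $1/N$ for every $K$.

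The remedy is to replace the held-out observation, and to allow negative weights in doing so. Let $p$ be the law of one observation as the rules see it.

**Definition 1.** An *amplifier* is a map, possibly randomized, from $N-1$ observations to a signed measure $T$ on data sets of size $N$. It has *weight* $B$ if $\|T\|\le B$ always. It has *error* $\beta$ if $\|\mathbb E\,T-p^{\otimes N}\|\le\beta$ for every admissible $p$.

Let $T_k$ be built from the first $N-1$ observations of problem $k$, and define
$$V(\pi)=\frac1K\sum_{k=1}^K\int c\big(\pi(s),\hat\xi_{k,N}\big)\,T_k(ds).\tag{1}$$

**Proposition 1.** *Let $\hat\pi$ minimize $V$ over a menu of $M$ rules. The decisions $\hat x_k=\hat\pi(S_k)$ have regret at most $2\beta+(B+1)\sqrt{2\log M/K}$.*

The observation $\hat\xi_{k,N}$ is held out only in the score. The final decision uses all of $S_k$.

## 5. Cluster-based Data Pooling with Finitely Many Problems

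### 5.1. When the Resolution Is Below $N^2$

We can replace $j\ge1$ observations by copies of others, and we want to know what happens at $j=0$. The following algorithm extrapolates.

> **Algorithm 1 (Extrapolated validation of order $r$).**
>
> 1. For each problem $k$ and each $j=1,\dots,r$, take the first $N-j$ observations. Add $j$ independent uniform draws from the first $\lfloor N/2\rfloor$ observations. Shuffle the result uniformly to obtain $S_k^{(j)}$.
> 2. Choose $\hat\pi\in\Pi$ to minimize
> $$\sum_{k=1}^K\sum_{j=1}^r(-1)^{j-1}\binom rj\,c\big(\pi(S_k^{(j)}),\hat\xi_{k,N}\big).$$
> 3. Return $\hat x_k=\hat\pi(S_k)$ for every $k$.

The algorithm treats each rule as a black box and scores it with $r$ evaluations per problem.

**Proposition 2.**

*(i) For $1\le r\le N/4$, the amplifier $T=\sum_{j=1}^r(-1)^{j-1}\binom rj\delta_{S^{(j)}}$ has weight $2^r-1$. Over all distributions on $d$ cells, it has error $\big(24r(N+d)/N^2\big)^{r/2}$.*

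*(ii) If $d\ge4N$ is even, every amplifier for these distributions has error at least $\exp(-2N^2/d)$, whatever its weight.*

The best choice of $r$ in part (i) gives error $O(\exp(-\Omega(N^2/(N+d))))$. By part (ii), the order of this exponent is optimal for $d\ge4N$.

**Theorem 1.** *For every cost in $[0,1]$, all distributions $\mathbb P_1,\dots,\mathbb P_K$, every menu of $M$ rules of resolution $d$, and $1\le r\le N/4$, Algorithm 1 satisfies*
$$\operatorname{Reg}(\hat x)\le\underbrace{2\left(\frac{24r(N+d)}{N^2}\right)^{r/2}}_{\text{loss from the missing observation}}+\underbrace{2^r\sqrt{\frac{2\log M}{K}}}_{\text{loss from finitely many problems}}.$$

Raising $r$ by one doubles the second term and multiplies the first by a factor of order $\sqrt{r(N+d)}/N$. When $d\ll N^2$, a small order makes the first term negligible. This includes the range $N\ll d\ll N^2$, where no single problem's distribution can be estimated.

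### 5.2. When the Resolution Is Above $N^2$

Proposition 2(ii) only limits methods that simulate data. A procedure could instead inspect the rules, estimate the population of problems, or devise a rule of its own. We now rule out all procedures, using two inventory problems.

In the *stocking problem*, a customer requests one item $\xi$ from a finite catalogue $\Xi$. The firm stocks a subset $x$ and pays for a lost sale and for holding:
$$c(x,\xi)=\tfrac23\Big(\mathbf 1\{\xi\notin x\}+\frac{|x|}{2|\Xi|}\Big).$$
In the *newsvendor problem*, demand lies in $[0,3]$, the order is $x\in\{1,2\}$, and $c(x,\xi)=|x-\xi|/2$. A newsvendor rule thus sorts the problems into two clusters and places one order for each.

**Theorem 2.** *There are universal constants $C,\kappa>0$ such that the following holds whenever*
$$d\ \ge\ CN^2\min\Big\{2^{\sqrt{2\log_2K}},\ N^2\Big\}.$$

*(i) There is a stocking problem with at most $d$ items and a menu of two rules for which $R_K(c,\Pi)\ge\kappa$.*

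*(ii) There is a newsvendor problem with at most $d$ demand values and a menu of two rules for which $R_K(c,\Pi)\ge\kappa/N$.*

To see the idea, attach a vector in $\mathbb F_2^{N+1}$ to each item. In one population, demand is spread over all items. In the other, each problem's demand is confined to its own random hyperplane. The first population calls for stocking everything, and the second for stocking only the hyperplane. Any $N$ vectors lie in some hyperplane, so no data set can refute the second description.

The two populations still differ in how often their data are linearly dependent. We cancel this difference by adding subspaces of codimension two to the first population, codimension three to the second, and so on. After $b$ steps, only data sets with at least $b$ independent linear relations distinguish them. The remaining discrepancy is about $2^{-b^2/2}$, and a catalogue of $2^bN^2$ items suffices.

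Together, Theorems 1 and 2 give the threshold.

**Corollary 1.** *Fix $a>0$ and $\varepsilon\in(0,1)$. Let $K\le N^a$ and $M\ge2$.*

*(i) If $d\le N^{2-\varepsilon}$, then $R(K,N,d,M)\le C_{a,\varepsilon}\sqrt{\log M/K}$.*

*(ii) If $d\ge N^{2+\varepsilon}$ and $N$ is large enough, then $R(K,N,d,M)\ge\kappa$.*

Part (ii) remains true whenever $\log K=o(\log^2N)$.

### 5.3. Connection with the Existing Approaches

The general-cost guarantee of Li, Peng and Rong (2023) assumes strongly convex costs, Poisson sample sizes and two separated clusters. It contains a misclassification term that does not decrease with $K$. Theorem 1 replaces these assumptions by a bound on the resolution, and it covers newsvendor and combinatorial costs.

The benchmarks differ. Their oracle knows the true cluster labels. Ours chooses the best data-based rule, so it is defined even when no true clusters exist. If the menu contains direct pooling, then considering clusters costs at most the bound in Theorem 1. The same validation step chooses the clustering statistic, the number of clusters and the split $N_1$, if any.

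**Remark 1.** The rules in Theorem 2 cluster by algebraic statistics. The theorem limits guarantees that hold for arbitrary menus. It does not assert that clustering by the sample mean is hard to tune.

## 6. Data Pooling with Arbitrarily Many Problems

Let $\mathcal X$ be finite and let $\Pi_{\rm all}$ contain every rule of resolution $d$. This benchmark covers every clustering statistic, number of clusters and form of shrinkage. If the distributions are drawn independently from a population, no procedure that reads the data at this resolution can beat the best such rule on average. Define the floor
$$F(N,d)=\sup\ \limsup_{K\to\infty}R_K(c,\Pi_{\rm all}),$$
where the supremum is over finite decision sets, costs and partitions.

**Theorem 3.** *Let $d\ge6$.*

*(i)*
$$\frac{2^{-N}}{16N}\le F(N,d)\le 2e\sqrt N\binom{N+d-1}{d-1}^{1/2}2^{-N}.$$

*(ii) $F(N,d)\le4\exp\big(-N^2/(131(N+d))\big)$.*

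*(iii) For every integer $s\in[1,N]$ with $66Ns^3\le d$,*
$$F(N,d)\ge\frac{(6e\sqrt s)^{-2N/s}}{16N}.$$

*Consequently, along any sequence $d=d_N$, we have $\limsup_N F(N,d)^{1/N}<1$ if and only if $d=O(N)$. If $d=o(N)$, then $F(N,d)=2^{-N+o(N)}$.*

The floor therefore has a transition of its own at $d\asymp N$. Below it, the exponential rate does not depend on the support at all. The rate also carries over to continuous demand.

**Theorem 4.** *Let all $\mathbb P_k$ belong to a known family $\mathcal P$ that is totally bounded in total variation. Let $\mathcal X$ be arbitrary, and let the menu contain all measurable rules of the exact observations. As $K\to\infty$, the limit superior of the minimax regret is at most $2^{-N+o(N)}$, where the $o(N)$ term depends only on $\mathcal P$.*

Examples include uniformly Lipschitz densities on a bounded interval. They also include Gaussian demands with bounded means and unknown, unequal variances in a compact subset of $(0,\infty)$. By the lower bound in Theorem 3(i), the base $2$ cannot be improved in general.

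## 7. Conclusion

Whether a firm must sacrifice data to learn how to cluster depends on how finely its rules read the data. With polynomially many problems, the threshold is $d=N^{2+o(1)}$. Below it, extrapolated validation competes with any moderately sized menu of full-sample rules. Above it, even the choice between two rules can be impossible. With unlimited problems, the best of all rules is attainable to exponential accuracy exactly when $d=O(N)$.

One range remains open. For $N^2\lesssim d\ll N^4$, we do not know whether the floor tends to zero. For $d\ge N^{2+\varepsilon}$, Theorem 2 shows that small regret would require at least $N^{\Omega(\log N)}$ problems. Our constants are not optimized, and the performance of Algorithm 1 at sample sizes near ten remains to be tested numerically.

## References

Axelrod B, Garg S, Han Y, Sharan V, Valiant G (2024) On the statistical complexity of sample amplification. *Ann. Statist.* arXiv:2201.04315.

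Axelrod B, Garg S, Sharan V, Valiant G (2020) Sample amplification: Increasing dataset size even when learning is impossible. *ICML*. arXiv:1904.12053.

Bogdanov A, Ishai Y, Viola E, Williamson C (2016) Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.

Cohen MC, Zhang R, Jiao K (2022) Data aggregation and demand prediction. *Oper. Res.* 70(5).

Gupta V, Kallus N (2022) Data pooling in stochastic optimization. *Management Sci.* 68(3).

Gupta V, Rusmevichientong P (2021) Small-data, large-scale linear optimization with uncertain objectives. *Management Sci.* 67(1).

Heath-Brown DR (1994) The size of Selmer groups for the congruent number problem, II. *Invent. Math.* 118.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Ignatiadis N, Saha S, Sun DL, Muralidharan O (2023) Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *J. Amer. Statist. Assoc.* arXiv:1911.05970.

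Jiang W, Zhang CH (2009) General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.

Jiao J, Han Y (2020) Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* 66.

Johns MV (1957) Non-parametric empirical Bayes procedures. *Ann. Math. Statist.* 28.

Li C, Peng Z, Rong Y (2023) Mostly beneficial clustering: Aggregating data for operational decision making. arXiv:2311.17326.

Li X, Yang C (2026) Recalibrating many questions with few labels: Minimax rates and identification limits. arXiv:2610.18488.

McDiarmid C (1989) On the method of bounded differences. *Surveys in Combinatorics*.

Robbins H (1956) An empirical Bayes approach to statistics. *Proc. Third Berkeley Symposium*.

Shamir A (1979) How to share a secret. *Comm. ACM* 22.

Skibinsky M, Rukhin AL (1989) Admissible estimators of binomial probability and the inverse Bayes rule map. *Ann. Inst. Statist. Math.* 41.

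Srinath KP, Venkataramanan R (2018) Cluster-seeking James–Stein estimators. *IEEE Trans. Inform. Theory* 64. arXiv:1602.00542.

Williamson C (2021) Sharp indistinguishability bounds from non-uniform approximations. arXiv:2103.07842.

## Appendix: Proofs of Formal Results

We use two standard inequalities.

* (Hoeffding 1963.) If each of $Y_1,\dots,Y_M$ is an average of $K$ independent variables lying in intervals of length $L$, then $\mathbb E\max_i(Y_i-\mathbb EY_i)\le L\sqrt{\log M/(2K)}$.
* (McDiarmid 1989.) If $Y$ is a function of $m$ independent variables and changes by at most $\Delta$ when one of them changes, then $\Pr(Y-\mathbb EY>t)\le\exp(-2t^2/(m\Delta^2))$.

**Proof of Proposition 1.** The measure $T_k$ is independent of $\hat\xi_{k,N}$, so (1) gives $|\mathbb EV(\pi)-Z(\pi)|\le\beta$ for every $\pi$. Let $\pi^*$ minimize $Z(\pi)$. Then
$$Z(\hat\pi\mid S)\le V(\pi^*)+\max_{\pi\in\Pi}\{Z(\pi\mid S)-V(\pi)\}.$$
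The first term has mean at most $Z(\pi^*)+\beta$. Each expression in braces has mean at most $\beta$. It is an average of $K$ independent variables in $[-B,B+1]$. Hoeffding's bound completes the proof. ∎

**Proof of Proposition 2.** (i) The weight is immediate. Put $m=\lfloor N/2\rfloor\ge N/3$ and $n=N-m-r\ge N/4$. Let $y$ be the list of the first $m$ cells, let $\hat p$ be its empirical distribution, and put $u=p-\hat p$.

Write $\operatorname{Sym}$ for averaging a measure over all permutations of its coordinates. This operation does not increase $\|\cdot\|$. Its result is unchanged if some of the coordinates are symmetrized first.

The law of $S^{(j)}$ is
$$A_j=\operatorname{Sym}\mathbb E\big[\delta_y\otimes p^{\otimes(N-m-j)}\otimes\hat p^{\otimes j}\big],$$
and $A_0=p^{\otimes N}$. By the binomial theorem,
$$p^{\otimes N}-\mathbb ET=\sum_{j=0}^r(-1)^j\binom rjA_j=\operatorname{Sym}\mathbb E\big[\delta_y\otimes p^{\otimes n}\otimes u^{\otimes r}\big].$$
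Hence
$$\|p^{\otimes N}-\mathbb ET\|\le\mathbb E\,\big\|\operatorname{Sym}(p^{\otimes n}\otimes u^{\otimes r})\big\|.\tag{2}$$

Let $g$ have mean zero under $p$, and let $i\le r$. With respect to $p^{\otimes(n+i)}$, the measure $\operatorname{Sym}(p^{\otimes n}\otimes(gp)^{\otimes i})$ has density
$$\binom{n+i}{i}^{-1}\sum_{|I|=i}\ \prod_{t\in I}g(z_t).$$
The summands are orthogonal, and $\binom{n+i}{i}\ge(n/r)^i$. With $h=\sqrt{r/n}$, the Cauchy–Schwarz inequality gives
$$\big\|\operatorname{Sym}(p^{\otimes n}\otimes(gp)^{\otimes i})\big\|\le\big(h\|g\|_{L^2(p)}\big)^i.$$
For any decomposition $u=w+gp$, expanding $u^{\otimes r}$ therefore yields
$$\big\|\operatorname{Sym}(p^{\otimes n}\otimes u^{\otimes r})\big\|\le\big(\|w\|+h\|g\|_{L^2(p)}\big)^r.$$
Let $Y$ be the infimum of $\|w\|+h\|g\|_{L^2(p)}$ over all such decompositions. The right side of (2) is at most $\mathbb EY^r$.

Take $w=0$ and $g=u/p$ on the support of $p$. Since $\mathbb E\|u/p\|_{L^2(p)}^2\le d/m$, we obtain $\mathbb EY\le h\sqrt{d/m}$.

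Changing one entry of $y$ changes $u$ by a measure of norm at most $2/m$, which can be absorbed into $w$. McDiarmid's inequality gives $\Pr(Y-\mathbb EY>t)\le e^{-mt^2/2}$, and so
$$\mathbb E(Y-\mathbb EY)_+^r\le(2/m)^{r/2}\,\Gamma(r/2+1)\le(2r/m)^{r/2}.$$
By Minkowski's inequality,
$$\mathbb EY^r\le\left(\sqrt{\frac{rd}{nm}}+\sqrt{\frac{2r}m}\right)^r\le\left(\frac{24rd}{N^2}+\frac{12r}N\right)^{r/2}.$$
This proves (i).

(ii) Identify the cells with pairs $(i,y)\in\{1,\dots,d/2\}\times\{\pm1\}$. Let $f$ be a uniformly random sign function, and let $p_f$ be uniform on its graph. On data sets of size $N$, define
$$\varphi_f=\mathbf 1\{i_1,\dots,i_N\text{ distinct}\}\prod_{t=1}^Ny_tf(i_t).$$
Its mean under $p_f^{\otimes N}$ is $\prod_{t=0}^{N-1}(1-2t/d)\ge e^{-2N^2/d}$.

An output with $N$ distinct indices contains an index absent from the $N-1$ inputs. Given the inputs, the values of $f$ at absent indices are independent fair signs. Thus $\mathbb E\int\varphi_f\,dT$, averaged over $f$, is zero. Since $|\varphi_f|\le1$, the error is at least $e^{-2N^2/d}$ for some $f$. ∎

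**Proof of Theorem 1.** Apply Proposition 1 to the amplifier of Proposition 2(i). ∎

Theorem 2 rests on four lemmas. A *population* is a probability distribution over distributions on a finite set. To sample from it, we draw one distribution and then draw all observations independently from that distribution.

**Lemma 1.** *Let $G_0,G_1$ be populations, and let $\mathcal X$ be finite. Under $G_J$, let $Q_J$ be the law of one data set and $\pi_J$ a Bayes rule. Let $e_J(x,s)\ge0$ be the conditional expected excess cost of $x$ over $\pi_J(s)$, given the data set $s$.*

*Suppose $0\le g\le\bar g$, and $e_0(x,s)+e_1(x,s)\ge g(s)$ for every $x$ and every $s$ that is possible under both populations. Then*
$$R_K(c,\{\pi_0,\pi_1\})\ge\tfrac12\big(\mathbb E_{Q_0}g-\bar gK\,\mathrm{TV}(Q_0,Q_1)\big).$$

**Proof.** Draw $\mathbb P_1,\dots,\mathbb P_K$ independently from $G_J$. Given all the data, the law of $\mathbb P_k$ depends only on $S_k$. The benchmark costs no more than $\pi_J$. The average regret is therefore at least $K^{-1}\sum_k\mathbb E_J\,e_J(\hat x_k,S_k)$.

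For each $k$, the sum of these expectations over $J=0,1$ is at least
$$\int g(s_k)\,\min\big(dQ_0^{\otimes K},dQ_1^{\otimes K}\big)\ge\mathbb E_{Q_0}g-\bar gK\,\mathrm{TV}(Q_0,Q_1).$$
The worst-case regret is at least the mean of the two average regrets. ∎

Call populations $H_0,H_1$ on $d$ items an *$(N,\alpha,\eta)$-hard pair* if two conditions hold.

1. Their laws $Q_0,Q_1$ on $N$ observations satisfy $\mathrm{TV}(Q_0,Q_1)\le\eta$.
2. There is a set $\mathcal A$ of data sets with $Q_0(\mathcal A)\ge\alpha$, and each $s\in\mathcal A$ has a set $D(s)$ of at least $d/3$ items with the following property. Under $H_0$, each item of $D(s)$ follows $s$ with conditional probability $1/d$. Under $H_1$, no item of $D(s)$ can follow $s$.

The laws of such a pair on $N+1$ observations are at total variation distance at least $\alpha/3$.

**Lemma 2.** *Let $N\ge0$, and let $q$ be the least power of two with $q\ge\max(4,N^2)$. There is an $(N,1/2,0)$-hard pair on $q^2$ items.*

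**Proof.** The items are the points of $\mathbb F_q^2$. Each distribution is uniform on the graph of a function $f$. Under $H_0$, $f$ is a uniformly random function. Under $H_1$, it is a uniformly random polynomial of degree less than $N$ (the zero polynomial if $N=0$). In both cases its values at any $N$ distinct points are independent and uniform, so $Q_0=Q_1$.

Let $\mathcal A$ consist of the data sets with distinct first coordinates. Its probability is at least $1-N^2/(2q)\ge1/2$. Each $s\in\mathcal A$ has a unique interpolating polynomial $f_s$ of degree less than $N$. Let $D(s)$ consist of the pairs $(i,y)$ with $i$ unobserved and $y\ne f_s(i)$. It has $(q-N)(q-1)\ge q^2/3$ elements and the required conditional probabilities. ∎

**Lemma 3.** *For all integers $N\ge1$ and $b\ge10$, there is an $(N,\ 1/360,\ 2240\cdot2^{-b(b-1)/2})$-hard pair on $d=2^bN^2$ items.*

**Proof.** Put $n=N+1$. Attach independent uniform vectors $v_1,\dots,v_d\in\mathbb F_2^n$ to the items. We fix a good realization in Step 4.

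*Step 1: an exact cancellation.* For a subspace $W$ of codimension $\ell$, define
$$p_W(j)=2^\ell\,\mathbf 1\{v_j\in W\}/d,\qquad m_W=\sum_jp_W(j).$$
Let $\mathbb E_\ell$ denote the average over all subspaces of codimension $\ell$. Say that a data set $s$ has *deficiency* $t$ if its vectors span a space of dimension $N-t$. That space lies in a random $W$ with probability
$$\prod_{i=0}^{N-t-1}\frac{2^{n-\ell}-2^i}{2^n-2^i}.$$
Therefore, for $0\le\ell\le n$,
$$\mathbb E_\ell\,p_W^{\otimes N}(s)=d^{-N}f_t(2^\ell),\qquad f_t(z)=z^t\prod_{i=t+2}^{n}\frac{1-2^{-i}z}{1-2^{-i}}.\tag{3}$$
The polynomial $f_t$ has degree $N$. It satisfies $f_t(2^\ell)=0$ for $t+2\le\ell\le n$. Since $\prod_{i\ge2}(1-2^{-i})>0.57$, we also have $0\le f_t(2^\ell)\le2\cdot2^{\ell t}$.

Define weights by
$$\sum_{\ell=0}^nw_\ell y^\ell=\prod_{i=0}^N(1-2^{-i}y).$$
Then $w_0=1$, the sign of $w_\ell$ is $(-1)^\ell$, and $\sum_\ell|w_\ell|\le5$. Summing geometric series gives
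$$|w_\ell|\le\frac{2^{-\ell(\ell-1)/2}}{\prod_{i=1}^\ell(1-2^{-i})}\le4\cdot2^{-\ell(\ell-1)/2}.$$
Substituting $y=1,2,4,\dots,2^N$ shows that $\sum_\ell w_\ell f(2^\ell)=0$ for every polynomial $f$ of degree at most $N$. In particular,
$$\sum_{\ell=0}^nw_\ell f_t(2^\ell)=0\quad\text{for every }t.\tag{4}$$

*Step 2: the populations.* For $J\in\{0,1\}$, form the measure
$$\sum_{\substack{0\le\ell\le\min(b,n)\\ \ell\equiv J\ (\mathrm{mod}\ 2)}}|w_\ell|\ \mathbb E_\ell\big[m_W^N\,\delta_{p_W/m_W}\big],$$
omitting subspaces with $m_W=0$. Let $\Lambda_J$ be its total mass and $H_J$ its normalization. The term $\ell=0$ gives $\Lambda_0\ge1$. Every vector lies in a hyperplane, so $\Lambda_1>0$. By (3),
$$\Lambda_0Q_0(s)-\Lambda_1Q_1(s)=d^{-N}\sum_{\ell\le\min(b,n)}w_\ell f_t(2^\ell).$$

If $t<b$, the omitted terms $\ell>b$ vanish, so the sum is zero by (4). If $t\ge b$, its absolute value is at most
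$$8\sum_{\ell\le b}2^{\ell t-\ell(\ell-1)/2}\le16\cdot2^{bt-b(b-1)/2},$$
because each term is at least twice the preceding one. Thus $\Delta=\|\Lambda_0Q_0-\Lambda_1Q_1\|$ satisfies
$$\mathbb E\Delta\le16\cdot2^{-b(b-1)/2}\ \mathbb E\big[2^{bt}\mathbf 1\{t\ge b\}\big].\tag{5}$$
On the right, $t$ is the deficiency of $N$ independent uniform items, and the expectation also runs over the vectors.

*Step 3: the tail of the deficiency.* Write $t=t_1+t_2$. Here $N-t_1$ is the number of distinct items drawn, and $t_2$ is the dimension of the space of linear relations among their vectors.

Given the past, the $k$-th draw repeats an item with probability at most $(k-1)/d$. A union bound over the positions of the repeats gives
$$\Pr(t_1=i)\le\theta^i/i!,\qquad\theta=\frac{N^2}{2d}=2^{-b-1}.$$
The space $\mathbb F_2^{N-i}$ has at most $4\cdot2^{j(N-i-j)}$ subspaces of dimension $j$. Each consists entirely of relations with probability $2^{-nj}$. Hence
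$$\Pr(t_2=j\mid t_1=i)\le4\cdot2^{-j(i+j+1)}.$$
When $i+j\ge b$, we have $2^{bj}2^{-j(i+j+1)}\le2^{-j}$. It follows that
$$\mathbb E\big[2^{bt}\mathbf 1\{t\ge b\}\big]\le4\sum_{i,j\ge0}\frac{2^{-i}}{i!}\,2^{-j}=8\sqrt e<14.$$
By (5), $\mathbb E\Delta\le224\cdot2^{-b(b-1)/2}$.

*Step 4: fixing the vectors.* For a fixed $W$ of codimension $\ell\le b$, we have $\mathbb E\,m_W^N=\mathbb E\,2^{\ell t_1}\le\sqrt e$. Thus $\mathbb E\Lambda_0\le9$. By Markov's inequality, each of the bounds
$$\Delta\le2240\cdot2^{-b(b-1)/2},\qquad\Lambda_0\le90$$
fails with probability at most $1/10$. The probability that some hyperplane contains more than $2d/3$ of the items is at most $2^ne^{-d/18}<1/10$.

Let $\mathcal A$ be the set of data sets of deficiency zero, and put $\rho=|\mathcal A|/d^N$. Then $\mathbb E\rho\ge0.57(1-\theta)>1/2$, so $\Pr(\rho\ge1/4)\ge1/3$. Since $3/10<1/3$, some realization has all four properties. Fix one.

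*Step 5: hardness.* Since $|\Lambda_0-\Lambda_1|\le\Delta$ and $\Lambda_0\ge1$, we have $\mathrm{TV}(Q_0,Q_1)\le\Delta$. Also $Q_0(\mathcal A)\ge\rho/\Lambda_0\ge1/360$.

A data set $s\in\mathcal A$ spans a hyperplane. Let $D(s)$ be the set of items outside it, so that $|D(s)|\ge d/3$. Under $H_0$, only $\ell=0$ can produce $s$, so the next item is uniform. Under $H_1$, only $\ell=1$ with $W$ equal to that hyperplane can produce $s$, so the next item avoids $D(s)$. ∎

**Lemma 4.** *Let $N\ge2$. Suppose two populations $H_0,H_1$ on $d$ items are at total variation distance at most $\eta$ on $N-1$ observations and at least $\delta$ on $N$ observations. Then there is a newsvendor problem with $2d+2$ demand values and a menu of two rules for which*
$$R_K(c,\Pi)\ge\frac{\delta/4-K\eta}{4N}.$$

**Proof.** Assign each item a low value in $[0,1]$ and a high value in $[2,3]$. Choose one further low value $z_0$ and one further high value $z_1$, called the *signals*. All these values are distinct.

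For $J\in\{0,1\}$, define a population $G_J$ as follows. Draw a fair bit $\sigma$, and then draw $p$ from $H_{\sigma\oplus J}$. With probability $1/N$, demand equals $z_\sigma$. Otherwise, an item is drawn from $p$ and a fair coin selects its low or high value.

Given that a data set contains no signal, its law is the same under $G_0$ and $G_1$. If it contains a signal, it contains at most $N-1$ items. Conditioning on $\sigma$ and on the positions of the signals therefore gives $\mathrm{TV}(Q_0,Q_1)\le\eta$.

Given $\sigma$, the expected costs of the two orders differ by $1/(2N)$, and $\sigma$ determines which is better. Consider a data set without signals, and let $h_0,h_1$ be the probabilities of its item sequence under $H_0,H_1$. Under $G_J$, the posterior probability of $\sigma$ is $h_{\sigma\oplus J}/(h_0+h_1)$. The two populations thus favor opposite orders, each by the margin
$$g=\frac{|h_1-h_0|}{2N(h_0+h_1)}.$$
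Set $g=0$ on all other data sets. Then $g\le1/(2N)$ and
$$\mathbb E_{Q_0}g\ge(1-1/N)^N\frac{\delta}{2N}\ge\frac{\delta}{8N}.$$
Lemma 1 gives the claim. ∎

**Proof of Theorem 2.** Take $b=\lceil\sqrt{2\log_2K}\rceil+10$ in Lemma 3. Then $b(b-1)/2\ge\log_2K+45$, so $K\eta<10^{-10}$. The number of items is at most $2^{11}N^22^{\sqrt{2\log_2K}}$. Lemma 2 gives $\eta=0$ with at most $16N^4$ items. Using whichever is smaller, we obtain a hard pair with $\alpha\ge1/360$ and $K\eta<10^{-10}$.

(i) With $d'$ items, the stocking cost can be written as
$$\tfrac32\,c(x,\xi)=1+\sum_{j\in x}\Big(\frac1{2d'}-\mathbf 1\{\xi=j\}\Big).$$
The conditional excess cost is therefore a sum of nonnegative terms, one for each item. Let $s\in\mathcal A$ and $j\in D(s)$. Omitting $j$ contributes $1/(3d')$ to $e_0$, and stocking it contributes $1/(3d')$ to $e_1$. Hence $e_0+e_1\ge\frac19\mathbf 1_{\mathcal A}$. Lemma 1 gives $R_K\ge(\alpha-K\eta)/18$.

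(ii) Use the hard pair for sample size $N-1$ in Lemma 4, with $\delta=\alpha/3$. This gives $R_K\ge(\alpha/12-K\eta)/(4N)$. ∎

**Proof of Corollary 1.** For (i), take $r=\lceil a/\varepsilon\rceil$. If $N\ge4r$, the first term in Theorem 1 is at most
$$2(48rN^{-\varepsilon})^{r/2}\le2(48r)^{r/2}K^{-1/2}.$$
If $N<4r$, then $K$ is bounded, and it suffices that regret is at most one. Part (ii) follows from Theorem 2, because $2^{\sqrt{2\log_2K}}=N^{o(1)}$. ∎

Theorems 3 and 4 require a second amplifier.

**Lemma 5.** *For all $N,d\ge1$, there is an amplifier on $d$ cells with finite weight and error*
$$e\sqrt N\binom{N+d-1}{d-1}^{1/2}2^{-N}.$$

**Proof.** Define polynomials $L_k$ by
$$\exp\Big(\frac{xz}{1+z}\Big)=\sum_{k\ge0}L_k(x)z^k.$$
Up to sign, these are the Laguerre polynomials of parameter $-1$. The leading term of $L_k$ is $x^k/k!$. Since $\operatorname{Re}\frac z{1+z}<\frac12$ for $|z|<1$, Parseval's identity gives
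$$\sum_kL_k(x)^2\le e^x\quad\text{for }x\ge0.\tag{6}$$

A count vector $a=(a_1,\dots,a_d)$ with sum $N$ has probability $N!\prod_jp_j^{a_j}/a_j!$. Put
$$E_a(p)=\frac{N!}{(2N)^N}\prod_jL_{a_j}(2Np_j).$$
The two expressions have the same term of degree $N$. The probability minus $E_a(p)$ is therefore a polynomial of degree at most $N-1$. It has an unbiased estimator from $N-1$ observations, obtained by estimating each monomial with an indicator.

Let $T$ spread this estimate uniformly over the sequences with counts $a$. There are finitely many inputs, so the weight is finite. The error at $p$ is $\sum_a|E_a(p)|$. By (6) and $N!\le e\sqrt N(N/e)^N$,
$$\sum_aE_a(p)^2\le\Big(\frac{N!}{(2N)^N}\Big)^2e^{2N}\le\big(e\sqrt N\,2^{-N}\big)^2.$$
There are $\binom{N+d-1}{d-1}$ count vectors, so the Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 3.** The menu $\Pi_{\rm all}$ is finite. Letting $K\to\infty$ in Proposition 1 shows that $F\le2\beta$ for any amplifier with error $\beta$ and finite weight. Enlarging a menu cannot reduce regret, so Lemma 4 with $\eta=0$ gives $F\ge\delta/(16N)$ whenever its demand values fit within resolution $d$.

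(i) The upper bound follows from Lemma 5. For the lower bound, consider Bernoulli distributions with parameter $p=(1+\cos\phi)/2$. Under the two populations, let $\phi\in[0,2\pi]$ have the densities $(1\pm\cos N\phi)/(2\pi)$.

The moments of $p$ agree up to order $N-1$, and the $N$-th moments differ by $2\cdot4^{-N}$. Thus $\eta=0$. The probabilities of each of the $2^N$ binary sequences differ by $2\cdot4^{-N}$, so $\delta=2^{-N}$. Lemma 4 uses six demand values.

(ii) Put $\lambda=24(N+d)/N^2$ and $r=\lfloor1/(e\lambda)\rfloor\le N/4$. If $r\ge1$, Proposition 2 gives $F\le2e^{-r/2}$. This also holds trivially if $r=0$. Hence $F\le2\sqrt e\exp(-1/(2e\lambda))$, and $48e<131$.

(iii) Write $N=n_1+\dots+n_L$ with $1\le n_l\le s$ and $L=\lceil N/s\rceil\le2N/s$. For each $l$, take the pair of Lemma 2 for sample size $n_l-1$, on its own block of at most $16s^4$ items. Let $Q^{(l)}_{J,k}$ be its laws on $k$ observations. They coincide for $k<n_l$, and are at total variation distance at least $1/6$ for $k=n_l$.

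To define $H_J$, draw uniform bits $\sigma_1,\dots,\sigma_L$ subject to having sum $J$ modulo 2. Draw $p_l$ independently from population $\sigma_l$ of block $l$, and put $p=\sum_l(n_l/N)p_l$.

The sequence of blocks visited by the observations has the same law under $H_0$ and $H_1$. Given this sequence, with $k_l$ visits to block $l$, the two laws differ by
$$2^{1-L}\bigotimes_{l=1}^L\big(Q^{(l)}_{0,k_l}-Q^{(l)}_{1,k_l}\big).$$
With $N-1$ observations, some $k_l$ is less than $n_l$, so $\eta=0$. With $N$ observations, the event that $k_l=n_l$ for every $l$ has probability
$$\frac{N!}{N^N}\prod_l\frac{n_l^{n_l}}{n_l!}\ge(e\sqrt s)^{-L}.$$
On this event the conditional total variation distance is at least $6^{-L}$. Thus $\delta\ge(6e\sqrt s)^{-2N/s}$. Lemma 4 needs at most $32Ls^4+2\le66Ns^3$ demand values, which proves (iii).

If $d=o(N)$, the binomial coefficient in (i) is $e^{o(N)}$. If $d=O(N)$, part (ii) gives exponential decay. If $d/N\to\infty$ along a subsequence, we may let $s\to\infty$ in (iii), so that $F^{1/N}\to1$ along it. ∎

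**Proof of Theorem 4.** Fix $\epsilon>0$. Choose a finite $\epsilon/3$-net of $\mathcal P$ in $\|\cdot\|$, and let $\mu$ be the average of its members. Their densities with respect to $\mu$ are bounded. We can therefore partition $\Xi$ into finitely many cells, say $d=d(\epsilon)$, on each of which every one of these densities varies by at most $\epsilon/3$.

Let $\Gamma$ be the Markov kernel that keeps the cell and redraws the point from $\mu$ conditioned on that cell. On null cells, use any fixed distribution. Then $\Gamma$ moves each member of the net by at most $\epsilon/3$. As $\Gamma$ is a contraction, $\|P-P\Gamma\|\le\epsilon$ for all $P\in\mathcal P$.

Now expand
$$P^{\otimes N}=\sum_{I\subseteq\{1,\dots,N\}}(P\Gamma)^{\otimes I}\otimes(P-P\Gamma)^{\otimes I^c}.$$
Consider a term with $|I|=j\ge1$. Estimate each factor $P-P\Gamma$ without bias by $\delta_\xi-\delta_\xi\Gamma$, using a separate observation for each. Estimate $(P\Gamma)^{\otimes I}$ from the cells of $j-1$ further observations, by applying Lemma 5 and then $\Gamma$. This uses $N-1$ observations in total. The error of the term is at most
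$$e(N+1)^{d/2}\,2^{-j}\epsilon^{N-j}.$$
Estimate the term $I=\emptyset$ by zero, which obeys the same bound. Summing over $I$ gives an amplifier of finite weight and error
$$\beta=e(N+1)^{d/2}\big(\tfrac12+\epsilon\big)^N.$$

It remains to reduce to a finite menu. The cost $Z(\pi)$ is the integral of a $[0,1]$-valued function against $K^{-1}\sum_k\mathbb P_k^{\otimes(N+1)}$. This measure lies in the convex hull of $\{P^{\otimes(N+1)}:P\in\mathcal P\}$, which is totally bounded. Take a finite $2^{-N}$-net of the hull, and a $2^{-N}$-optimal rule for each of its members. The resulting menu does not depend on $K$. Its best rule is always within $3\cdot2^{-N}$ of the best measurable rule.

By Proposition 1, the limit superior of the minimax regret is at most
$$2e(N+1)^{d(\epsilon)/2}\big(\tfrac12+\epsilon\big)^N+3\cdot2^{-N}.$$
This holds for every $\epsilon>0$, and its infimum over $\epsilon$ is $2^{-N+o(N)}$. ∎
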